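# Broyden's Solver Can Leave the Fixed Point: Escape Time and Critical Forgetting under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped transformers and deep equilibrium models are often solved by a version of Broyden's method that stores only its last $m$ rank-one corrections. On Spherical Fixed-Point Reasoners, this solver has been seen to reach the halting tolerance and then move far from the fixed point. We prove that the truncation alone can cause this, in exact arithmetic and on contractions with an arbitrarily small Lipschitz constant $\varepsilon$. For $m=2,5,8,\dots$, we give a two-neuron contraction on which the solver diverges from almost every initial state. For every $m\ge2$, we give an open set of Jacobians of norm below $\varepsilon$ at which it is unstable, in Euclidean space and on the hypersphere. For $m\ge4$ the earliest possible escape takes $\Theta(\log(1/\varepsilon))$ steps, and the constant is $(2+o(1))\,m/\log m$ for large $m$. Multiplying the stored corrections by a forgetting factor restores convergence, and the critical factor is $1-(1+o(1))\frac{\log m}{2m}$.

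## 1 Introduction

A fixed-point reasoner applies one weight-tied block until its state stops changing, and decodes the answer from that state (Bai et al., 2019; Movahedi et al., 2026). The answer is defined by an equation $z^\star=F(z^\star)$, so a faster root finder can replace the loop. A standard choice is the method of Broyden (1965), with all but the newest $m$ corrections discarded (Bai et al., 2020).

Zela et al. (2026) apply this solver, with $m=5$, to their Spherical Fixed-Point Reasoner (SFPRM). On Maze-Hard its accuracy is $87.9\%$ at step $16$ and $51.5\%$ at step $1000$. The tokens they track meet the tolerance and later end $60$–$103^\circ$ from the fixed point. Their Euclidean baseline also degrades. They report the effect without analysing it.

Possible causes include rounding error and a badly behaved trained map. We ask a more basic question: *is the solver stable even when the map is a very strong contraction and the arithmetic is exact?* It is not. Our contributions are:

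1. **Divergence.** With memory $m=5$, the solver diverges from almost every initial state on an explicit scalar $\varepsilon$-contraction (Theorem 1).
2. **Instability at smooth fixed points.** For every $m\ge2$, there is an open set of arbitrarily small Jacobians at which the solver is unstable, whatever the nonlinear terms are. On the sphere it moves a token to almost $90^\circ$ from equilibrium (Theorem 2).
3. **Escape time.** The solver must first converge for a number of steps of order $\log(1/\varepsilon)$. This order is optimal for $m\ge4$, and our upper and lower constants agree as $m\to\infty$ (Theorem 3, Corollary 1).
4. **A repair.** One scalar forgetting factor makes the solver converge on strong contractions in every dimension. We determine asymptotically how much forgetting is needed (Corollary 2).

## 2 Related Work

**Solvers for looped and equilibrium models.** Bai et al. (2019) compute equilibria by Broyden's method. Bai et al. (2020) keep only the latest $m$ updates, and TorchDEQ offers a limited-memory version (Geng and Kolter, 2023). Tanoh and Linderman (2026) also discard the oldest correction by default. Zela et al. (2026) prove convergence results for their damped and undamped iterations, and study Broyden's method only empirically.

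**Convergence of quasi-Newton methods.** With full memory, Broyden's method converges superlinearly near a nonsingular root of a smooth map, if the initial matrix is accurate enough (Broyden, Dennis and Moré, 1973). Lin, Ye and Zhang (2021) give explicit rates, and Gay (1979) proves finite termination on linear systems. Dai (2002) and Mascarenhas (2004) show that BFGS can fail globally on nonconvex functions. The failure in Theorem 2 is local: it occurs under the hypotheses of Broyden, Dennis and Moré.

**Limited memory.** Discarding the oldest Broyden vectors goes back at least to Engelman, Strang and Bathe (1981). Alternatives include restarting (Kelley, 1995) and truncating a singular value decomposition (van de Rotten and Verduyn Lunel, 2005). For BFGS, Nocedal (1980) avoids dropping additive corrections and rebuilds the matrix from stored secant pairs. The closest negative result we know is that of Kolda, O'Leary and Nazareth (1998): within the symmetric Broyden family, only BFGS keeps finite termination under limited memory. We know of no earlier proof or disproof of local convergence for the truncated solver studied here.

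**Positive-real filters.** Lemma 4 is an instance of the classical passivity argument with exponential weights (Desoer and Vidyasagar, 1975). Radii like the one in Lemma 1 are classical in the study of partial sums of power series (Schur and Szegő, 1925). We prove both lemmas in the form we need.

## 3 Truncated Broyden Solvers

### 3.1 Preliminaries

**Notation.** The state space $\mathcal X$ is either $\mathbb R^n$ or the product of token spheres $\mathcal S=(\mathbb S^{d-1})^T$, which has dimension $n=T(d-1)$. Vectors carry the ambient Euclidean norm and matrices the operator norm. The projection $\Pi$ is the identity on $\mathbb R^n$ and normalizes each token on $\mathcal S$. The input is fixed, and $F$ is the recurrent map. On $\mathcal S$, the Jacobian at a fixed point acts on the tangent space.

**The solver.** Fix a memory $m\ge1$ and a forgetting factor $\omega\in(0,1]$. Write
$$r_i=z_i-F(z_i),\qquad s_i=z_{i+1}-z_i,\qquad y_i=r_{i+1}-r_i .$$
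With $C_i=0$ for $i<0$, the solver is
$$
\begin{aligned}
H_i&=I+\sum_{k=1}^m\omega^kC_{i-k}, & z_{i+1}&=\Pi(z_i-H_ir_i),\\
D_i&=\langle s_i,H_iy_i\rangle, & C_i&=\frac{(s_i-H_iy_i)\,s_i^\top H_i}{D_i}.
\end{aligned}\tag{1}
$$
For $\omega=1$ this is the solver described by Zela et al., whose matrix is $\mathbf B_i=-H_i$, without their numerical safeguards. It *terminates* if $r_i=0$, and otherwise *breaks down* if $D_i=0$. On $\mathbb R^n$ we have $s_i=-H_ir_i$, so
$$
D_i=\|s_i\|^2+\langle s_i,H_ir_{i+1}\rangle,\qquad C_i=-\frac{H_ir_{i+1}\,s_i^\top H_i}{D_i}.\tag{2}
$$

### 3.2 The memory as a feedback loop

Suppose $F$ is $\varepsilon$-Lipschitz and $H_i$ is close to $I$. Then, to first order,
$$
C_i\approx-\Big(\sum_{k=1}^m\omega^kC_{i-k}\Big)P_i+O(\varepsilon),\tag{3}
$$
where $P_i$ is the orthogonal projection onto $y_i$. This relation does not involve the distance to $z^\star$, so the memory keeps evolving after the state has settled.

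In one dimension with $\omega=1$, it says that $m+1$ consecutive corrections sum to $O(\varepsilon)$. Each deleted correction is therefore learned again at the next step, and the memory oscillates without damping. In higher dimensions the projections can rotate and amplify the oscillation. The relevant quantities are
$$
W_m(w)=1+w+\dots+w^m,\qquad \rho_m=\min\{|w|:\ w\in\mathbb C,\ \operatorname{Re}W_m(w)=0\}.
$$

**Lemma 1 (The positivity radius).** *We have $\rho_1=1$, $\rho_2=\sqrt{7/8}$, and $\rho_m<1$ for $m\ge2$. If $\rho^2+\rho^{2m+2}<1$, then $\rho<\rho_m$. As $m\to\infty$,*
$$\log(1/\rho_m)=(1+o(1))\frac{\log m}{2m}.$$

## 4 Theoretical Results

We address three questions. All proofs are in Appendix A.

- **(RQ1)** *Stability.* Can the solver leave the fixed point of a strong contraction?
- **(RQ2)** *Timing.* How soon can it leave?
- **(RQ3)** *Forgetting.* Which factors $\omega$ prevent this?

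### 4.1 RQ1: leaving the fixed point

**A corner drives the memory at resonance.** For $0<\varepsilon<1$, consider the sum of a ReLU unit and a softplus unit,
$$
F_\varepsilon(z)=\frac\varepsilon2\Big(\max(-z,0)+\log\frac{1+e^{-z}}2\Big),\qquad z\in\mathbb R .
$$
This map is $\varepsilon$-Lipschitz and fixes $0$, so plain iteration converges from every initial state at rate $\varepsilon$.

**Theorem 1 (Divergence from almost every initial state).** *Let $m\equiv2\pmod 3$ and $\omega=1$. For every $z_0\ne0$, the solver applied to $F_\varepsilon$ either breaks down at a nonzero state or satisfies $|z_i|^{1/i}\to\infty$. For all but countably many $\varepsilon$, only countably many initial states lead to a breakdown.*

The proof (Appendix A.2) shows that the signs of the iterates have period three. The memory has period $m+1$, so the corner pushes the same stored correction in the same direction on every cycle. A divergent orbit stays outside some neighborhood of $0$. Rounding the corner inside that neighborhood gives a $C^\infty$ $\varepsilon$-contraction with the same divergent orbit.

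**Higher dimensions need no corner.** The next result applies to linear maps, and to any nonlinear map with the same Jacobian.

**Theorem 2 (Instability at smooth fixed points).** *Suppose $m\ge2$ and $\omega=1$, or $m\ge4$ and $\omega^2>\rho_{\lfloor m/2\rfloor}$. For every $\varepsilon\in(0,1)$ there is an integer $K$ such that, for each $n\ge2K+8$, some nonempty open set $\mathcal U$ of $n\times n$ matrices of norm less than $\varepsilon$ has the following property.*

*Let $\mathcal X$ have dimension $n$. Let $F$ be continuous near a fixed point $z^\star$ and differentiable at $z^\star$, with Jacobian in $\mathcal U$ in some orthonormal basis. Then for every $\delta>0$ there is a nonempty open set of initial states for which $\|z_i-z^\star\|<\delta$ for all $i\le K+1$, and*
$$
\|z_{K+2}-z^\star\|>\frac1\delta\ \text{ on }\mathbb R^n,\qquad
\max_t\angle(z_{K+2,t},z^\star_t)>\frac\pi2-\delta\ \text{ on }\mathcal S .
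$$
*For $m\in\{2,3\}$ one can take $K=O(\varepsilon^{-2})$. For $m\ge4$ one can take*
$$K=\frac{2\log(1/\varepsilon)}{\log(\omega^2/\rho_{\lfloor m/2\rfloor})}+O_{m,\omega}(1).$$

The proof (Appendices A.3–A.5) builds a linear map on which every second step lands almost exactly on $z^\star$. A tiny matrix entry then determines the direction of the next error. This lets us steer the projections in (3) along a growing spiral. Once the memory has size of order one, a denominator changes sign along a path of initial states.

**The solver is not locally convergent.** Theorem 2 places no condition on $F$ away from $z^\star$. Take a smooth map on $\mathbb R^n$ that equals a matrix from $\mathcal U$ near $0$ and equals the identity outside the unit ball. From initial states arbitrarily close to $0$, the solver terminates at a different fixed point.

**Input injection does not prevent the escape.** The SFPRM map is $F(z)=f(\operatorname{Slerp}_\lambda(z,x))$, where $\operatorname{Slerp}_\lambda$ moves each token a fraction $\lambda\in(0,1)$ of the shortest arc toward its input token. Let $P$ project onto the tangent space at $x$. For $A\in\mathcal U$, take the smooth block
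$$f(y)=\Pi\big(x+(1-\lambda)^{-1}APy\big).$$
Then $z^\star=x$ is a fixed point with Jacobian $A$, so Theorem 2 applies. Yet each application of $F$ multiplies the norm of the vector of angles to $x$ by at most $\varepsilon$, because $\sin\theta\le\theta$ and $\arctan\theta\le\theta$. The raw recurrence therefore converges from every state where it is defined.

> **Answer to RQ1.** Yes. For $m\ge2$, no positive bound on the Lipschitz constant, however small, guarantees that the truncated solver is stable.

### 4.2 RQ2: the escape time

**The solver converges before it can leave.** The following bound holds in both geometries and does not depend on the dimension.

**Theorem 3 (Growth of the memory).** *Let $q\ge1$ satisfy $\omega/q<\rho_m$. There is a constant $M$, depending only on $m$ and $\omega/q$, with the following property. Let $F(z^\star)=z^\star$, and let $F$ be $\varepsilon$-Lipschitz on $\{z\in\mathcal X:\|z-z^\star\|\le\|z_0-z^\star\|\}$. On $\mathcal S$, assume also that $\|z_0-z^\star\|\le1$. Then for every $i$ with $M\varepsilon q^i\le\frac12$, either the solver has terminated at $z^\star$, or step $i$ is well defined and*
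$$
\|H_i-I\|\le M\varepsilon q^i,\qquad \|z_{i+1}-z^\star\|\le M\varepsilon q^i\,\|z_i-z^\star\| .
$$

The proof (Appendix A.6) uses the positivity of $\operatorname{Re}W_m$ to control (3) for every sequence of projections. Take $\omega=1$ and a fixed $q>1/\rho_m$, and multiply the bounds. As $\varepsilon\to0$, the relative error falls to at most
$$\exp\Big(-(1-o(1))\frac{\log^2(1/\varepsilon)}{2\log q}\Big)$$
before it can rise. So on a strong enough contraction, any fixed halting tolerance is met before the escape.

**The bound is asymptotically sharp.** For $\omega=1$, let $N_m(\varepsilon)$ be the least $i$ at which $\|z_i-z^\star\|>\|z_0-z^\star\|$ is possible. The minimum is over all $n$, all $\varepsilon$-Lipschitz maps on $\mathbb R^n$, and all initial states.

**Corollary 1 (Escape time).** *For $m\ge4$,*
$$
\frac1{\log(1/\rho_m)}\le\liminf_{\varepsilon\to0}\frac{N_m(\varepsilon)}{\log(1/\varepsilon)}
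\le\limsup_{\varepsilon\to0}\frac{N_m(\varepsilon)}{\log(1/\varepsilon)}\le\frac2{\log(1/\rho_{\lfloor m/2\rfloor})}.
$$
*Both outer terms equal $(2+o(1))\,m/\log m$ as $m\to\infty$.*

The lower bound is Theorem 3 with $q\downarrow1/\rho_m$. The upper bound is Theorem 2 for a linear map. Lemma 1 gives the asymptotics.

> **Answer to RQ2.** For large $m$, the earliest escape takes about $\frac{2m}{\log m}\log\frac1\varepsilon$ steps. More memory delays the escape but does not prevent it.

### 4.3 RQ3: the critical forgetting factor

The factor $\omega$ rescales the stored corrections at each step. It needs no additional evaluation of $F$. Theorem 3 with $q=1$, Theorem 2 and Lemma 1 give the following.

**Corollary 2 (Critical forgetting).** *If $\omega<\rho_m$ and $M\varepsilon\le\frac12$, then under the hypotheses of Theorem 3,*
$$\|z_i-z^\star\|\le(M\varepsilon)^i\|z_0-z^\star\|\qquad\text{for all }i.$$
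*If $m\ge4$ and $\omega>\sqrt{\rho_{\lfloor m/2\rfloor}}$, the solver is unstable on some linear maps of arbitrarily small norm. Both thresholds equal $1-(1+o(1))\frac{\log m}{2m}$ as $m\to\infty$.*

> **Answer to RQ3.** The stored corrections must lose a fraction of about $\frac{\log m}{2m}$ per step. For $m=5$, every $\omega\le0.88$ is stable on sufficiently strong contractions, and no $\omega\ge0.97$ is.

## 5 Conclusion

Discarding old corrections destroys the local convergence of Broyden's method. On strong contractions the solver can first converge and then leave, which is the order of events that Zela et al. observed. The radius on which the geometric sum $W_m$ has positive real part controls both the delay and the amount of forgetting that restores stability. A natural next step is to test the forgetting factor on trained reasoners.

## A Proofs

### A.1 The positivity radius

*Proof of Lemma 1.* The value $\rho_1=1$ is immediate. With $u=\operatorname{Re}w$,
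$$\operatorname{Re}W_2(w)=2\big(u+\tfrac14\big)^2+\tfrac78-|w|^2,$$
which gives $\rho_2$. For $m\ge2$ and $\varphi=3\pi/(2m+1)$,
$$\operatorname{Re}W_m(e^{\mathrm i\varphi})=\frac12+\frac{\sin((m+\frac12)\varphi)}{2\sin(\varphi/2)}=\frac12-\frac1{2\sin(\varphi/2)}<0 .$$
Since $W_m(0)=1$, it follows that $\rho_m<1$.

For $|w|\le\rho<1$, the formula $W_m(w)=(1-w^{m+1})/(1-w)$ gives
$$|\arg W_m(w)|\le\arcsin\rho+\arcsin\rho^{m+1}.$$
The right side is below $\pi/2$ when $\rho^2+\rho^{2m+2}<1$, and then $\rho<\rho_m$.

For the asymptotics, put $\rho=m^{-c/m}$. If $c=\frac12$, then $\rho^{2m+2}\le1/m<1-\rho^2$ for large $m$, so $\rho_m>\rho$. If $0<c<\frac12$, choose $\varphi=m^{-c}+O(1/m)$ with $e^{\mathrm i(m+1)\varphi}=-\mathrm i$. For $w=\rho e^{\mathrm i\varphi}$,
$$
|1-w|^2\operatorname{Re}W_m(w)=1-\rho\cos\varphi-\rho^{m+2}\sin\varphi=\big(-\tfrac12+o(1)\big)m^{-2c}.
$$
Hence $\rho_m<\rho$ for large $m$. ∎

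### A.2 Divergence on the line

*Proof of Theorem 1.* Write $F=F_\varepsilon$. Let $F[u,v]$ be its divided difference, with $F[u,u]=F'(u)$ for $u\ne0$, and set
$$\phi(u,v)=\frac1{1-F[u,v]}\in\Big(\frac1{1+\varepsilon},\,1\Big).$$
The function $\phi$ is symmetric. It is strictly increasing in each argument because $F$ is strictly convex.

**The scalar recurrence.** In one dimension, (1) gives $C_i=\phi(z_i,z_{i+1})-H_i$. A breakdown at a nonzero state means $H_i=0$. We use this formula for $C_i$ to continue the sequence even then, and we prove that the continued sequence always diverges.

We have $z_i=\phi(0,z_i)r_i$ and $-H_ir_i=\phi(z_i,z_{i+1})(r_{i+1}-r_i)$. Hence, for $z_i\ne0$,
$$
\frac{z_{i+1}}{z_i}=C_i\cdot\frac{\phi(0,z_{i+1})}{\phi(0,z_i)\,\phi(z_i,z_{i+1})},\tag{4}
$$
and the last factor lies in $[\frac12,4]$. For $i\ge1$ we also have $H_i=\phi(z_{i-1},z_i)-C_{i-m-1}$. Therefore
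$$z_{i+1}=r_i\big(C_{i-m-1}+\phi(0,z_i)-\phi(z_{i-1},z_i)\big),\tag{5}$$
$$C_i-C_{i-m-1}=\phi(z_i,z_{i+1})-\phi(z_{i-1},z_i).\tag{6}$$
Since $|C_0|\le\varepsilon$, equation (6) gives $|C_i|\le(i+1)\varepsilon$.

**The signs have period three.** Let $\sigma_i$ be the $3$-periodic sequence with $\sigma_0=\operatorname{sgn}z_0$, $\sigma_1=-\sigma_0$ and $\sigma_2=1$. Then $\sigma_{i-1}\sigma_i\sigma_{i+1}=-1$. We claim that $\operatorname{sgn}z_i=\sigma_i$ for all $i$.

This holds for $i=1$ because $z_1=F(z_0)$ and $F$ is strictly decreasing. Suppose it holds up to $i$. The difference $\phi(0,z_i)-\phi(z_{i-1},z_i)$ has sign $-\sigma_{i-1}$. By (4) and $3\mid m+1$, the term $C_{i-m-1}$ is zero or has sign $\sigma_i\sigma_{i+1}=-\sigma_{i-1}$. So the two contributions in (5) do not cancel, and $\operatorname{sgn}z_{i+1}=-\sigma_i\sigma_{i-1}=\sigma_{i+1}$.

**Growth.** Let $\chi$ be the divided difference of $\max(z,0)$. The function $F(z)-\frac\varepsilon2\max(z,0)$ is convex, and $1/(1-t)$ has derivative at least $\frac14$ on $[-1,0]$. Thus, for $u\ge u'$ and $v\ne0$,
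$$
\phi(u,v)-\phi(u',v)\ge\frac\varepsilon8\big(\chi(u,v)-\chi(u',v)\big).\tag{7}
$$
Let $j\ge2$ run over the indices with $z_j<0$. Then $z_{j\pm1}$ and $z_{j\pm2}$ are positive.

First, (6) gives $C_{j-1}<C_{j-m-2}\le0$. So $|C_{j-1}|$ increases along each of the finitely many residue classes of $j$ modulo $m+1$. By (4), there is a $c>0$ such that
$$|z_j|\ge c\,z_{j-1}\quad\text{for all such }j.\tag{8}$$

Second, there is no cancellation in (5), and $|r_j|\ge|z_j|$. So (7) and (8) give
$$
z_{j+1}\ge\frac\varepsilon8\cdot\frac{|z_j|\,z_{j-1}}{z_{j-1}+|z_j|}\ge\frac{\varepsilon c}{8(1+c)}\,z_{j-1}.\tag{9}
$$

Third, (4) gives $z_{j+1}\le4(j+1)|z_j|$. So (6) and (7) give
$$
C_{j+1}-C_{j-m}\ge\frac\varepsilon8\cdot\frac{|z_j|}{|z_j|+z_{j+1}}\ge\frac{\varepsilon}{8(4j+5)} .
$$
These increments have infinite sum along each residue class, so $C_{j+1}\to\infty$. By (4) and (9), $z_{j+2}/z_{j-1}\to\infty$. Together with (8) and (9), this proves $|z_i|^{1/i}\to\infty$.

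**Breakdown is exceptional.** The function $\phi$ is real analytic in $(\varepsilon,u,v)$ when $(u,v)$ lies in an open quadrant. The signs of the iterates depend only on $\operatorname{sgn}z_0$. So each $H_i$ is real analytic in $(\varepsilon,z_0)$ on each of the two connected sets $\{0<\varepsilon<1,\ \pm z_0>0\}$.

Moreover, $H_i\to1$ as $\varepsilon\to0$. Hence, outside a countable set of $\varepsilon$, no $H_i$ vanishes at $z_0=\pm1$. For such $\varepsilon$, each $H_i$ has only countably many zeros $z_0$. ∎

### A.3 A growing sequence of projections

Put $p=\lfloor m/2\rfloor$. Given a vector $\alpha$ and unit vectors $v_0,v_1,\dots$, set $k_j=0$ for $j<0$ and define
$$
e_j=\alpha-\sum_{l=1}^p\omega^{2l}k_{j-l},\qquad \kappa_j=\langle e_j,v_j\rangle,\qquad k_j=\kappa_jv_j .\tag{10}
$$

**Lemma 2 (Growth under rotating projections).** *There are unit vectors $\alpha,v_0,v_1,\dots\in\mathbb R^3$ and a constant $c>0$ such that, for all $j\ge0$:*

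*(a) $\kappa_j\ge c\,(\omega^2/\rho_p)^j$, if $p\ge2$;*

*(b) $\kappa_j\ge c\sqrt{j+1}$, if $p=1$ and $\omega=1$.*

*Proof.* It suffices to find $\alpha\neq0$ and nonzero vectors $k_j$, with the stated growth of $\|k_j\|$, such that
$$
\Big\langle k_j,\ \sum_{l=0}^p\omega^{2l}k_{j-l}-\alpha\Big\rangle=0 .\tag{11}
$$
Then (10) holds with $v_j=k_j/\|k_j\|$ and $\kappa_j=\|k_j\|$, and a rescaling makes $\|\alpha\|=1$.

(a) Choose $w$ with $|w|=\rho_p$ and $\operatorname{Re}W_p(w)=0$, and put $\zeta=\omega^2/w$. In $\mathbb C\oplus\mathbb R$, take $\alpha=(0,L)$ and $k_j=(\zeta^j,\nu_j)$, with $\nu_j=0$ for $j\ge p$. For $j\ge p$, the left side of (11) is $|\zeta|^{2j}\operatorname{Re}W_p(w)=0$. For $j<p$, equation (11) reads
$$\nu_j^2-\Big(L-\sum_{l=1}^j\omega^{2l}\nu_{j-l}\Big)\nu_j+\beta_j=0,$$
where $\beta_j$ does not depend on $L$. For large $L$, these equations can be solved in turn with real $\nu_j=O(1/L)$.

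(b) In the plane, take $\alpha=(0,1)$ and $k_j=((-1)^jx_j,\frac14)$ with $x_j>0$. Then (11) reads $x_0^2=\frac3{16}$ and $x_j(x_j-x_{j-1})=\frac18$. The positive solution satisfies $x_j^2\ge x_{j-1}^2+\frac18$. ∎

### A.4 A linear map that follows the sequence

Run the Euclidean solver on $F(z)=Az$. A *critical path of order $K$* for $A$ is a continuous path of initial states, parametrized by a compact interval, with two properties:

- $D_0,\dots,D_{K-1}$ and $s_K$ are nonzero along the whole path;
- $D_K$ is positive at one end and negative at the other.

**Lemma 3 (Critical paths exist).** *Under the hypotheses of Theorem 2, and with $K$ as stated there, some square matrix of size $2K+8$ and norm less than $\varepsilon$ has a critical path of order $K$.*

*Proof.* **The ideal run.** Rescale Lemma 2 so that $\|\alpha\|=\varepsilon/2$. Let $N\ge1$ be the first index at which the rescaled lower bound on $\kappa_N$ exceeds $3$, and put $K=2N$. Then $\|e_N\|>3$, and $K$ has the stated size.

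The quantities in (10) depend continuously on the $v_j$. Embed $\mathbb R^3$ in $V=\mathbb R^{N+3}$ and perturb $v_0,\dots,v_{N-1}$ to linearly independent unit vectors. For a small perturbation we still have $\|e_N\|>3$ and $\kappa_j\ne0$ for $j<N$.

Form the orthogonal sum $X=\mathbb Ra\oplus V\oplus U$, where $\|a\|=1$ and $U$ has an orthonormal basis $u_0,\dots,u_{N-1}$. For $j<N$ define
$$
\hat A=a\alpha^\top,\qquad \hat C_{2j}=ak_j^\top,\qquad \hat C_{2j+1}=0,\qquad \hat z_j=v_j+\kappa_ja .
$$
For $i\le2N$, build $\hat H_i$ from these corrections as in (1). Then $\hat H_i=I+ah_i^\top$ with $h_i\in V$, and $h_{2j}=\alpha-e_j$. Each $\hat H_i$ is invertible and fixes $a$ and all the $u_j$.

We have $\hat H_{2N}(I-\hat A)=I-ae_N^\top$. So one step from a state $z$, with map $\hat A$ and matrix $\hat H_{2N}$, has
$$s=-(I-ae_N^\top)z,\qquad D=\|s\|^2-\langle a,s\rangle\langle e_N,s\rangle .$$
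Choose $\hat z^+$ so that $s=-a$, and $\hat z^-$ so that $s=-a-e_N/\|e_N\|$. The corresponding denominators are
$$D^+=1,\qquad D^-=2-\|e_N\|<0.\tag{12}$$

**The matrix.** For small $\tau_*>0$, put $\tau_{N-1}=\tau_*$ and $\tau_{j-1}=\tau_j^4$ for $0\le j<N$. Let $b_j=\hat H_{2j+1}^{-1}\hat z_{j+1}$, where $\hat z_N$ is $\hat z^+$ or $\hat z^-$. Only the last vector, $b_{N-1}^\pm$, depends on this sign.

Define $A^\pm$ on $X$ by
$$
A^\pm a=0,\qquad A^\pm v_j=\langle\alpha,v_j\rangle a+\tau_j^2u_j,\qquad A^\pm u_j=\tau_jb_j,\tag{13}
$$
and let $A^\pm$ equal $\hat A$ on the orthogonal complement of the $v_j$ in $V$. Let $A=A^+\oplus A^-$. It has size $4N+8=2K+8$ and tends to $\hat A\oplus\hat A$ as $\tau_*\to0$. So $\|A\|<\varepsilon$ for small $\tau_*$.

For $\theta\in[0,\pi/2]$, identify $X$ with a subspace of $X\oplus X$ through the isometry $z\mapsto(z\cos\theta,\,z\sin\theta)$. Interpret $\hat C_i$ and $\hat H_i$ by the same formulas on $X\oplus X$. Then $A$ satisfies (13), with
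$$b_{N-1}=(b^+_{N-1}\cos\theta,\ b^-_{N-1}\sin\theta).$$
Put $\hat z_N=\hat H_{2N-1}b_{N-1}$, which is nonzero. Our path of initial states is $z_0=\hat z_0$, which depends on $\theta$ through the identification. The estimates below hold as $\tau_*\to0$, uniformly in $\theta$.

**The true run follows the ideal one.** We claim that for $0\le j\le N$ the first $2j$ steps are defined, and that for some scalar $\ell_j>0$,
$$
z_{2j}=\ell_j\big(\hat z_j+O(\tau_{j-1})\big),\qquad C_i=\hat C_i+O(\tau_{j-1})\quad(i<2j).\tag{14}
$$
This is clear for $j=0$. Assume it for some $j<N$. For a linear map, rescaling the current state rescales all later states and leaves the corrections unchanged. So we may take $\ell_j=1$.

Drop the index $j$ from $\tau_j,v_j,u_j,b_j,\kappa_j$. Mark the quantities at steps $2j$, $2j+1$ and $2j+2$ by zero, one and two primes. Write $\equiv$ for equality up to $O(\tau^4)$. Then (14) says that $z\equiv v+\kappa a$ and $H\equiv I+ah^\top$.

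Since $\kappa=\langle\alpha-h,v\rangle$, equation (13) gives
$$
r\equiv v-\langle h,v\rangle a-\tau^2u,\qquad s=-Hr\equiv-v+\tau^2u,
$$
$$
z'\equiv\kappa a+\tau^2u,\qquad r'\equiv\kappa a+\tau^2u-\tau^3b .
$$
Because $\langle a,s\rangle\equiv0$, we have $H^\top s\equiv s$. Hence $\langle s,Hr'\rangle\equiv\tau^3\langle v,b\rangle$. Also $Hr'=\kappa a+O(\tau^2)$. Now (2) yields
$$
D=1+O(\tau^3),\qquad C=\hat C_{2j}+O(\tau^2),\qquad Cr'\equiv-\tau^3\kappa\langle v,b\rangle a\equiv\hat C_{2j}r' .
$$
The older corrections are within $O(\tau^4)$ of their ideal values. Therefore
$$
H'r'\equiv\hat H_{2j+1}r'\equiv\kappa a+\tau^2u-\tau^3\hat z_{j+1},
$$
and so
$$z''=z'-H'r'=\tau^3\big(\hat z_{j+1}+O(\tau)\big).$$
Finally, $s'=-\kappa a+O(\tau^2)$ and $r''=O(\tau^3)$. By (2), $D'=\kappa^2+O(\tau^2)\ne0$ and $C'=O(\tau^3)$. This proves (14) for $j+1$, with $\ell_{j+1}=\ell_j\tau_j^3$.

**The last step.** By (14), $s_K/\ell_N$ converges uniformly to $-\hat H_{2N}(I-\hat A\oplus\hat A)\hat z_N$. This limit is continuous in $\theta$ and never zero. At $\theta=0$ and $\theta=\pi/2$ the run stays in a single summand, and $D_K/\ell_N^2$ converges to the respective values in (12). So the path is critical for small $\tau_*$. ∎

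### A.5 From a critical path to an escape

*Proof of Theorem 2.* Let $\mathcal U$ be the set of $n\times n$ matrices of norm less than $\varepsilon$ that have a critical path of order $K$. It is open, by continuity and compactness of the path. It is nonempty by Lemma 3, after padding with zeros.

Let the Jacobian of $F$ at $z^\star$ have a critical path $\xi(\theta)$ in the tangent space. Start the solver at $z_0=\Pi(z^\star+\eta\,\xi(\theta))$ and let $\eta\downarrow0$. The derivative of $\Pi$ at $z^\star$ is the tangent projection. The correction $C_i$ is a continuous function of $(s_i/\eta,\,y_i/\eta,\,H_i)$ wherever its denominator is nonzero. By induction on $i$, the quantities
$$
(z_i-z^\star)/\eta,\quad r_i/\eta\quad(i\le K+1),\qquad\qquad H_i,\quad D_i/\eta^2\quad(i\le K)
$$
converge uniformly in $\theta$ to the corresponding quantities of the linear run. On $\mathcal S$, the limiting vectors are tangent, and the limiting matrices act as the identity on the normal space.

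Write $s,y,H,D$ for the quantities at step $K$, and put $u=s-Hy$. Since $H_{K+1}=\omega C_K+O(1)$, whenever $D\ne0$ we have
$$
z_{K+2}=\Pi\big(z^\star+g+O(\eta)\big),\qquad g=-\omega\,\frac{\langle s,Hr_{K+1}\rangle}{D}\,u .
$$
Here $\|s\|$ has exact order $\eta$, $u=O(\eta)$, and the normal part of $u$ is $o(\eta)$. Using $Hr_K=-s+o(\eta)$, we also get
$$
\langle s,u\rangle=\|s\|^2-D,\qquad \langle s,Hr_{K+1}\rangle=D-\|s\|^2+o(\eta^2).\tag{15}
$$

Fix a large number $\Lambda$. The ratio $D/\|s\|^2$ is continuous in $\theta$, and its values at the two ends have nonzero limits of opposite signs. So for small $\eta$ there is a $\theta$ with $D/\|s\|^2=\eta/\Lambda$.

At this $\theta$, (15) shows that $\|u\|$ has exact order $\eta$. It follows that $c\Lambda\le\|g\|\le c'\Lambda$ for small $\eta$, with constants $c,c'>0$ independent of $\Lambda$. The normal part of $g$ is $o(1)$.

On $\mathbb R^n$, this gives $\|z_{K+2}-z^\star\|\ge c\Lambda-o(1)$. On $\mathcal S$, each token has component $1+o(1)$ along $z^\star_t$ before normalization. So $\Pi$ is defined, and the angle of token $t$ is $\arctan\|g_t\|+o(1)$. Some token has $\|g_t\|\ge c\Lambda/\sqrt T$.

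Taking $\Lambda$ large and then $\eta$ small gives all the asserted inequalities. They are strict, so they hold on an open set of initial states. ∎

### A.6 Bounding the growth of the memory

**Lemma 4 (Stability under arbitrary projections).** *Let $0<\rho<\rho_m$. There is an $L=L(m,\rho)\ge1$ with the following property. Suppose $P_0,\dots,P_N$ are orthogonal projections, $x_i=0$ for $i<0$, and*
$$x_i+P_i\sum_{k=1}^m\rho^kx_{i-k}=f_i\qquad(0\le i\le N).$$
*Then $\max_i\|x_i\|\le L\max_i\|f_i\|$.*

*Proof.* Choose $\vartheta>1$ with $\rho'=\vartheta\rho<\rho_m$, and let $\mu=\min_{|w|=\rho'}\operatorname{Re}W_m(w)>0$. Put
$$\tilde x_i=\vartheta^ix_i,\qquad \tilde f_i=\vartheta^if_i,\qquad \tilde h_i=\sum_{k=1}^m\rho'^k\tilde x_{i-k}.$$
The vector $\tilde x_i-\tilde f_i=-P_i\tilde h_i$ is orthogonal to $\tilde x_i-\tilde f_i+\tilde h_i=(I-P_i)\tilde h_i$. Expanding this relation gives
$$\langle\tilde x_i,\tilde x_i+\tilde h_i\rangle\le\langle\tilde f_i,2\tilde x_i+\tilde h_i\rangle .$$
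Sum over $0\le i\le N$. By Parseval's identity, the left side becomes
$$
\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}W_m(\rho'e^{\mathrm i\varphi})\,\Big\|\sum_{l=0}^N\tilde x_le^{\mathrm il\varphi}\Big\|^2d\varphi\ \ge\ \mu\|\tilde x\|_{\ell^2}^2 .
$$
The right side is at most $(m+2)\|\tilde f\|_{\ell^2}\|\tilde x\|_{\ell^2}$. Hence
$$
\vartheta^N\|x_N\|\le\frac{m+2}\mu\|\tilde f\|_{\ell^2}\le\frac{(m+2)\,\vartheta^N}{\mu\sqrt{1-\vartheta^{-2}}}\max_i\|f_i\| .
$$
The same argument applies with any smaller index in place of $N$. ∎

*Proof of Theorem 3.* Take $L$ from Lemma 4 with $\rho=\omega/q$. Set $M=30m^2L^2$ and $\eta=1/(10mL)$. Along with the theorem, we prove by induction that $\|C_i\|\le6L\varepsilon q^i$.

Suppose these statements hold before step $i$, that $z_i\ne z^\star$, and that $M\varepsilon q^i\le\frac12$. Then $\varepsilon\le\eta\le\frac1{10}$, and
$$\|H_l-I\|\le6mL\varepsilon q^l\le\eta\qquad(l\le i).$$

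**The state contracts.** We have
$$z_i-H_ir_i-z^\star=F(z_i)-F(z^\star)-(H_i-I)r_i .$$
The norm of this vector is at most $8mL\varepsilon q^i\|z_i-z^\star\|$. On $\mathcal S$ this is less than $1$, so $\Pi$ is defined. Normalization at most doubles the distance to a unit vector. In both geometries we obtain $\|z_{i+1}-z^\star\|\le M\varepsilon q^i\|z_i-z^\star\|$. In particular, $s_i\ne0$ and $z_{i+1}$ lies in the region where $F$ is $\varepsilon$-Lipschitz.

**The memory obeys a perturbed form of (3).** Fix $l\le i$. Rescale $s_l$ and $y_l$ together so that $\|y_l\|=1$, which does not change $C_l$. From $\|s_l-y_l\|\le\varepsilon\|s_l\|$ we get $\|s_l\|\le\frac{10}9$ and $\|H_l^\top s_l-y_l\|\le3\eta$. Therefore $D_l\ge1-3\eta>0$, and
$$\big\|H_l^\top s_l/D_l-y_l\big\|\le\frac{3\eta}{1-3\eta}\le5\eta .$$

Fix a unit vector $e$. Put $c_l=C_l^\top e$ and $h_l=(H_l-I)^\top e=\sum_{k=1}^m\omega^kc_{l-k}$. By (1),
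$$c_l=\frac{H_l^\top s_l}{D_l}\big(\langle e,s_l-y_l\rangle-\langle h_l,y_l\rangle\big).$$
With $P_l=y_ly_l^\top$, it follows that
$$\|c_l+P_lh_l\|\le3\varepsilon+5\eta\|h_l\| .$$

Put $x_l=q^{-l}c_l$ and $Y=\max_{l\le i}\|x_l\|$. Since $q\ge1$, the sequence $x_l$ satisfies the recurrence of Lemma 4 with $\|f_l\|\le3\varepsilon+5\eta mY$. Hence $Y\le3L\varepsilon+Y/2$, that is, $Y\le6L\varepsilon$. The vector $e$ was arbitrary, so $\|C_i\|\le6L\varepsilon q^i$. This completes the induction. ∎

## B Limitations

We analyse recurrence (1) in exact arithmetic and ran no experiments. The theorems show that truncation is enough to produce an escape. They do not show that it is the cause in the runs of Zela et al., whose maps need not be strong contractions. Corollary 2 likewise gives no guarantee for such maps.

The open sets constructed for Theorem 2 are small. The final jump there passes through a small denominator, which a safeguard could intercept, although $D_i/\|s_i\|^2$ is close to $1$ at every earlier step. Theorem 1 covers almost every initial state, but only for $m\equiv2\pmod3$. The negative results do not apply to solvers that restart or that rebuild the matrix from stored secant pairs.

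Stability for $m=\omega=1$ remains open, as does the order of the escape time for $m\in\{2,3\}$. For fixed $m$, a gap remains between the two constants in each corollary.
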